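# A Three-Variable Proof of the Worst-Case Error Exponent for Testing Markov Tree Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tan, Anandkumar and Willsky found the worst-case type-II error exponent for testing a known Markov tree distribution against all distributions on other trees. A simpler proof of their theorem is given, for discrete and Gaussian models at once. In any wrong tree, a single vertex separates the ends of some true edge, and these three variables already yield the sharp bound. Neither the Chow-Liu projection theorem nor an exchange theorem for spanning trees is needed. The argument also supplies one test that attains the exponent uniformly over the alternatives.**

***Index Terms*—Error exponent, Markov trees, Conditional mutual information, Least favorable distribution.**

## I. Introduction

Suppose that i.i.d. samples come either from a known distribution $p$, Markov on a tree $T_0$, or from an unknown distribution Markov on a different tree. With the false alarm probability held below a fixed level, the misdetection probability can be made to decay exponentially. The smallest optimal rate over the alternatives is the *worst-case error exponent*. An alternative that attains it is a *least favorable distribution* (LFD).

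Tan, Anandkumar and Willsky [1, Thm. 3] showed that this exponent is the least value of $I(X_i;X_k)-I(X_i;X_j)$ over the paths $i,k,j$ of $T_0$. They also located an LFD on the second-best max-weight spanning tree (MWST), with mutual informations as weights. The argument they outline optimizes the parameters on each tree as in Chow and Liu [2]. It then uses the fact that a second-best tree is one edge exchange away from the best [3, Problem 23-1], and shortens the new edge by data processing.

In this paper, we bound the divergence from $p$ to an arbitrary alternative directly, using only three variables. The whole lower bound is the single line (7) below. The structure of the second-best tree then follows as a consequence.

The following work is closest to ours. Edge exchanges underlie the analyses of the Chow-Liu algorithm in [4]–[7], and [6] rewrites differences of mutual informations as conditional mutual informations, as we do. Jog and Loh [8, Thm. 1] bound the divergence caused by a missing edge by a mutual information conditioned on all other variables. Our Lemma 2 amounts to their inequality for a three-variable marginal. Separation by a single vertex is the basis of the PC-Tree algorithm [9]. Jakobsen *et al.* [10, Thm. 18] bound a score gap between directed trees from below using three-variable conditional mutual informations and an edge-reversal term. The ingredients are therefore known. Our contribution is the observation that *any* missing edge, with *any* vertex separating its ends, gives the sharp bound of [1].

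## II. System Model and Problem Formulation

### A. Notation

Let $V=\{1,\dots,d\}$ with $d\ge3$. Let $\mathcal P$ be either the set of positive mass functions on $\mathcal X^d$, with $\mathcal X$ finite, or the set of nondegenerate zero-mean Gaussian densities on $\mathbb R^d$. Log-densities are bounded or quadratic, so all expectations below are finite.

We write $I_r(i;k)$ and $I_r(i;k\,|\,v)$ for $I(X_i;X_k)$ and $I(X_i;X_k\,|\,X_v)$ under $r$, and drop the subscript when $r=p$. For a pair $e=(i,k)$, we also write $I(p_e)=I(i;k)$. From information theory we use only the chain rules, the nonnegativity of divergence and the data-processing inequality [11].

### B. Markov Tree Distributions

For $r\in\mathcal P$ and a tree or forest $T=(V,E)$, define

$$r_T(\mathbf x):=\prod_{i\in V}r_i(x_i)\prod_{(i,j)\in E}\frac{r_{i,j}(x_i,x_j)}{r_i(x_i)\,r_j(x_j)}.\tag{1}$$

This is the law obtained by rooting each component, drawing each root from its marginal, and drawing each child from its conditional law under $r$ given its parent. Hence $r_T\in\mathcal P$, and $r_T$ agrees with $r$ on every vertex and every edge of $T$.

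A distribution $r$ is *Markov on* $T$ if $r=r_T$. In that case $X_i$ and $X_k$ are independent given $X_v$ whenever $v$ separates $i$ from $k$ in $T$ [12, Ch. 3]. By (1), the ends of an edge are independent given all other variables exactly when they are independent. So $T$ is the *minimal* graph of $r$ exactly when $I_r(i;j)>0$ on all its edges.

### C. The Worst-Case Type-II Error Exponent

Fix $p\in\mathcal P$ whose minimal graph is a spanning tree $T_0=(V,E_0)$. We test $p$ against

$$\Lambda_1:=\{q\in\mathcal P:\ q\text{ is Markov on some spanning tree }T\ne T_0\}.$$

Section V treats the variant in which $T$ must be minimal for $q$.

Fix $\alpha\in(0,1)$. A *test* is a sequence of acceptance regions $A_n$ with $p^n(A_n)\ge1-\alpha$. As in [1],

$$J^*(p):=\inf_{q\in\Lambda_1}J^*(p,q),\qquad J^*(p,q):=\sup_{(A_n)}\ \liminf_{n\to\infty}-\frac1n\log q^n(A_n).\tag{2}$$

An LFD is a $q$ that attains the infimum.

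## III. Tools for Composite Hypothesis Testing

We need two known facts, and include their proofs for completeness.

**Lemma 1 (Chernoff-Stein [11]):** For $q\in\mathcal P$, $J^*(p,q)=D(p\|q)$.

*Proof:* Let $D=D(p\|q)$, $\epsilon>0$ and $B_n=\{|\frac1n\log\frac{p^n}{q^n}-D|\le\epsilon\}$. By the law of large numbers $p^n(B_n)\to1$, so $B_n$ is an admissible region for large $n$. It satisfies $q^n(B_n)\le e^{-n(D-\epsilon)}$. Conversely, every test has

$$q^n(A_n)\ge e^{-n(D+\epsilon)}p^n(A_n\cap B_n)\ge e^{-n(D+\epsilon)}(1-\alpha-o(1)).$$

Let $\epsilon\downarrow0$. ∎

**Lemma 2 (Cost of a Conditional Independence, cf. [8]):** Suppose $X_i$ and $X_k$ are independent given $X_v$ under $q\in\mathcal P$. Then $D(r\|q)\ge I_r(i;k\,|\,v)$ for every $r\in\mathcal P$, and for every mass function $r$ if $\mathcal X$ is finite.

*Proof:* Expand $D(r\|q)$ by the chain rule in the order $X_v,X_k,X_i,\dots$, and keep only the third term. Since $q(x_i|x_k,x_v)=q(x_i|x_v)$,

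$$D(r\|q)\ \ge\ \mathbb E_r\log\frac{r(X_i|X_k,X_v)}{q(X_i|X_v)}\ =\ I_r(i;k\,|\,v)+\mathbb E_r\log\frac{r(X_i|X_v)}{q(X_i|X_v)}.\tag{3}$$

The last term is a conditional divergence, so it is nonnegative. ∎

## IV. Results Under Simple Null Hypothesis

### A. Worst-Case Type-II Error Exponent

Give a forest $T=(V,E)$ the weight $W(T):=\sum_{e\in E}I(p_e)$. Let $L(i,j)$ be the distance in $T_0$, and let $\mathrm{Path}(e';E_0)$ be the set of edges on the path in $T_0$ between the ends of $e'$. Put

$$\Delta:=\min_{\substack{e'=(i,j)\\ L(i,j)=2}}\ \min_{e\in\mathrm{Path}(e';E_0)}\{I(p_e)-I(p_{e'})\}=\min_{i,k,j}\{I(i;k)-I(i;j)\}.\tag{4}$$

The last minimum runs over the two-edge paths $i,k,j$ of $T_0$, each taken in both directions.

**Theorem 3 (Worst-Case Error Exponent [1, Thm. 3]):** We have

$$J^*(p)=\Delta>0,\tag{5}$$

and $\Delta$ can be found by computing $d-1$ of the differences $I(p_e)-I(p_{e'})$. For every second-best MWST

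$$T^*\in\operatorname*{argmax}_{\text{spanning trees }T\ne T_0}W(T),\tag{6}$$

the distribution $q^*=p_{T^*}$ is an LFD. It is Markov on $T^*$ and agrees with $p$ on the vertices and edges of $T^*$. One such tree is $T_0-e+e'$, where $(e,e')$ attains (4).

*Proof:* By Lemma 1, $J^*(p)=\inf_{q\in\Lambda_1}D(p\|q)$.

*Lower bound.* Let $q$ be Markov on a spanning tree $T\neq T_0$. Some edge $(i,k)$ of $T_0$ is missing from $T$, so the path from $i$ to $k$ in $T$ has an interior vertex $v$. Name the ends of this edge so that $k$ is the one nearer to $v$ in $T_0$. The path from $i$ to $v$ in $T_0$ then begins $i,k,j$, possibly with $j=v$. Now

$$\boxed{\,D(p\|q)\ \ge\ I(i;k\,|\,v)\ =\ I(i;k)-I(i;v)\ \ge\ I(i;k)-I(i;j)\ \ge\ \Delta.\,}\tag{7}$$

The first step is Lemma 2, since $v$ separates $i$ from $k$ in $T$. The second is the chain rule, since $k$ separates $i$ from $v$ in $T_0$ and so $I(X_i;X_k,X_v)=I(i;k)$. The third is data processing along the Markov chain $X_i\to X_j\to X_v$.

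*Attainment.* Take logarithms in (1), and then expectations under $p=p_{T_0}$. For every forest $T$ this gives

$$D(p\|p_T)=W(T_0)-W(T).\tag{8}$$

Let the path $i,k,j$ attain (4). Replacing $(i,k)$ by $(i,j)$ turns $T_0$ into a different spanning tree $T'$, of weight $W(T_0)-\Delta$. By (7), (8) and (6),

$$\Delta\le D(p\|p_{T^*})=W(T_0)-W(T^*)\le W(T_0)-W(T')=\Delta.$$

So $J^*(p)=\Delta$, the distribution $p_{T^*}$ is an LFD, and $T'$ also attains (6).

*Count.* For each of the $d-1$ edges $e$, only a heaviest pair $e'$ of distance two whose path contains $e$ matters in (4).

*Positivity.* The equality in (7), with $v=j$, shows that each difference in (4) equals $I(i;k\,|\,j)$. If this vanished, then $p(x_i|x_j)=p(x_i|x_j,x_k)=p(x_i|x_k)$ for all arguments, because $p$ is positive. Fixing $x_j$ shows that $X_i$ and $X_k$ would be independent, contrary to the minimality of $T_0$. ∎

The bound (7) uses nothing about $q$ except one conditional independence. The exponent is therefore unchanged if we add to $\Lambda_1$ every model, with or without cycles, in which one vertex separates the ends of an edge of $T_0$. The last three steps of (7) hold for every $v\ne i,k$, so we also obtain

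$$\Delta=\min_{(i,k)\in E_0}\ \min_{v\ne i,k}I(i;k\,|\,v).\tag{9}$$

For Gaussians, $I(i;k)=-\frac12\log(1-\rho_{ik}^2)$ and correlations multiply along paths of $T_0$. Each difference in (4) is then $\frac12\log\frac{1-\rho_{ik}^2\rho_{kj}^2}{1-\rho_{ik}^2}$, which recovers [1, Cor. 4].

### B. Comparison to the Spanning-Tree Argument

The shortest earlier argument we know follows the outline in [1, Sec. IV-B], with details of the kind found in [5]–[7]. (The full proofs for [1] are in an online supplement. Our comparison is with the published outline.) After the reduction to divergence, its lower bound has four parts.

1. The projection theorem [2] shows that $p_T$ minimizes $D(p\|q)$ among all $q$ Markov on $T$.
2. The tree $T_0$ is shown to be the MWST.
3. An exchange argument, which finds an edge of each tree on the other tree's path, shows that a second-best tree has the form $T_0-e+e'$.
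4. Data processing moves the two ends of $e'$ inward until they are at distance two.

In our proof, the three-variable inequality (3) replaces part 1. Parts 2 and 3 disappear, and the only fact used about $T$ is that a path between nonadjacent vertices has an interior vertex. Part 4 becomes a single use of data processing, because the end $i$ never moves. The two arguments share the weight identity (8), due to [2], which we need only for attainment.

The proof of Theorem 3 uses nothing that follows. The remaining results are complements, and are proved in the Appendix.

### C. A Single Test for All Alternatives

Definition (2) lets the test depend on $q$. For finite alphabets, Hoeffding's test [13] removes this dependence. For Gaussians its statistic, the divergence of the empirical measure from $p$, is infinite. Lemma 2 yields a variant that covers both cases.

Let $n\ge d$. Let $\hat p$ be the type of the sample in the discrete case, and $\mathcal N(\mathbf 0,\frac1n\sum_l\mathbf x_l\mathbf x_l^{\mathsf T})$ in the Gaussian case. Define

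$$S_n:=\min_{(i,k)\in E_0}\ \min_{v\ne i,k}I_{\hat p}(i;k\,|\,v)\ -\ D(\hat p\|p).$$

**Proposition 4 (Uniform Achievability):** There are thresholds $t_n\to\Delta$ such that $A_n=\{S_n\ge t_n\}$ satisfies

$$p^n(A_n)\ge1-\alpha,\qquad\sup_{q\in\Lambda_1}q^n(A_n)\le e^{-nt_n}.$$

Thus the exponent is still $\Delta$ when the test is chosen first and the alternative may vary with $n$.

### D. Extension to Forest Distributions

Let the minimal graph of $p$ be a forest $F_0=(V,E_0)$ with $E_0\neq\emptyset$. Let the alternatives be the distributions Markov on some forest that does not contain $F_0$. Define $\Delta$ by (4), with $\Delta=\infty$ if $F_0$ has no two-edge path.

**Proposition 5 (Error Exponent for Forests):** An LFD exists, and

$$J^*(p)=\min\Big\{\Delta,\ \min_{e\in E_0}I(p_e)\Big\}.\tag{10}$$

An edge that meets another edge has $I(p_e)\ge\Delta$. So (10) agrees with [1, Thm. 5] whenever no component of $F_0$ is a single edge. If such a component has weight below $\Delta$, deleting its edge is cheaper than any exchange. The second term in (10), which is absent in [1], is then needed.

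## V. Two Points of Interpretation

### A. Minimal Representations Under the Alternative

The convention in [1] that graphs are minimal can also be applied to the alternatives. This replaces $\Lambda_1$ by the subset $\Lambda_1^\circ$ of distributions whose minimal graph is a spanning tree other than $T_0$.

**Proposition 6 (Minimal Alternatives):** The worst-case exponent over $\Lambda_1^\circ$ is also $\Delta$. It is attained by $p_{T^*}$ whenever every edge of $T^*$ has positive weight, which is always so for Gaussians.

The next example shows that, under this reading, attainment can fail without the condition.

### B. A Specific Example: A Discrete Star

Let $T_0$ be a star with center $c$ and leaves $1,\dots,m$, where $m=d-1$. Let $\mathcal X=\{0,1\}^m$, and let $X_c=(U_1,\dots,U_m)$ be uniform. Fix a map $\sigma$ from $\{1,\dots,m\}$ to itself. The first bit of leaf $a$ is $U_{\sigma(a)}$, flipped independently with probability $1/4$. Its other bits are fresh fair bits.

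This $p$ is positive, and all edges have the same weight $w_1>0$. Two leaves $a,b$ have a fixed weight $w_2>0$ if $\sigma(a)=\sigma(b)$, and weight $0$ otherwise.

*Attainment.* Take $m=2$ and $\sigma$ the identity, so that $\Delta=w_1$. Up to symmetry, the only wrong tree is the path $1,2,c$. By (3) with $(i,k,v)=(1,c,2)$, the equality $D(p\|q)=\Delta$ forces $q(x_1|x_2)=p(x_1|x_2)=p(x_1)$. The path is then not minimal for $q$. So $\Lambda_1^\circ$ contains no LFD.

*The count $d-1$.* For any $m\ge2$, change $\sigma$ from the identity so that exactly one pair of leaves has a common image. Only that pair's weight changes, and $\Delta$ drops from $w_1$ to $w_1-w_2$. A deterministic procedure that sees $p$ only through its weights must therefore read all $\binom{d-1}{2}$ non-edge weights in the worst case. The count in Theorem 3 thus refers to the differences formed after the weights are compared.

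For Gaussians, the best $e'$ for $e$ is determined by the most strongly correlated edge adjacent to $e$. In that case at most $d-1$ non-edge weights are needed.

## VI. Conclusion

We derived the worst-case error exponent of [1], with its least favorable distribution, from a single conditional independence that each wrong tree imposes. The same idea gave a uniform test and the exponent for forests. In a decomposable graph of treewidth $s$, nonadjacent vertices are separated by at most $s$ vertices, so the proof of Lemma 2 gives a lower bound there too. It would be interesting to know when that bound is attained.

## Appendix

### A. Proof of Proposition 4

In the Gaussian case $\hat p\in\mathcal P$ outside a Lebesgue-null set of samples, and $\log(p/q)$ is a quadratic form plus a constant. So in both cases the sample mean of $\log(p/q)$ equals its expectation under $\hat p$.

As in the proof of Theorem 3, each $q\in\Lambda_1$ makes the ends of some edge of $T_0$ independent given one vertex. Lemma 2 with $r=\hat p$ therefore gives

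$$\frac1n\log\frac{p^n(\mathbf x^n)}{q^n(\mathbf x^n)}=D(\hat p\|q)-D(\hat p\|p)\ge S_n.$$

Hence $q^n(S_n\ge t)\le e^{-nt}$ for all $t$ and all $q\in\Lambda_1$.

Let $t_n=\sup\{t:p^n(S_n<t)\le\alpha\}$. By left-continuity in $t$, we have $p^n(S_n<t_n)\le\alpha$. Under $p$, the law of large numbers, continuity and (9) show that $S_n\to\Delta$ in probability. Since $0<\alpha<1$, it follows that $t_n\to\Delta$. ∎

### B. Proof of Proposition 5

Let $q$ be Markov on a forest $F$ that misses $(i,k)\in E_0$. Let $v$ be an interior vertex of the path from $i$ to $k$ in $F$, or any third vertex if there is no such path. In either case Lemma 2 gives $D(p\|q)\ge I(i;k\,|\,v)$.

If $v$ lies in the component of $F_0$ containing $(i,k)$, then $I(i;k\,|\,v)\ge\Delta$ as in (7). Otherwise $X_v$ is independent of $(X_i,X_k)$ under $p$, and $I(i;k\,|\,v)=I(i;k)$. This proves the lower bound.

By (8) with $F_0$ in place of $T_0$, the bound is attained by $p_F$, where $F$ is obtained from $F_0$ by the cheapest exchange in (4) or by deleting a lightest edge. ∎

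### C. Proof of Proposition 6

The lower bound holds because $\Lambda_1^\circ\subset\Lambda_1$. If all edges of $T^*$ have positive weight, then $p_{T^*}\in\Lambda_1^\circ$ attains it. For Gaussians, every correlation is a product of nonzero edge correlations, so all weights are positive.

In the remaining case $\mathcal X$ is finite. Let $u$ be uniform on the constant vectors $(a,\dots,a)$. For $0<t<1$, put $r=(1-t)p+tu$ and $q_t=r_{T^*}$.

A pair that is dependent under $p$ stays dependent under $r$ for small $t$. For a pair that is independent under $p$, the matrix $r_{i,j}$ is a positive rank-one matrix plus a positive multiple of the identity. Its principal $2\times2$ minors are positive, so the pair is dependent under $r$. Thus $q_t\in\Lambda_1^\circ$ for small $t$, and $D(p\|q_t)\to D(p\|p_{T^*})=\Delta$ as $t\downarrow0$. ∎
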